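# Near Ties: The Price of Unknown Noise Levels in Unsupervised Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

U-aggregation combines $d$ pre-trained models on $n$ unlabeled subjects. It estimates a noise level for every model and every subject, and then treats these levels as known. We ask what is lost by not knowing them. For bounded noise and $n\gg d$, the loss is polynomial, and we determine it. Let $\delta$ be the mean absolute signal relative to the noise amplitude. Under uniform noise with known levels, the models can be evaluated once $\delta$ exceeds $(nd)^{-1/2}$, up to a logarithm. With unknown levels and equally accurate informative models, there is a sharp minimax threshold at $nd^2\delta^3=3$. If the noise density vanishes to order $\kappa-1$ at the ends of its support, with $1\le\kappa<2$, the threshold has order $d^{-1/\kappa}(d/n)^{1/\min(4\kappa-1,\,4)}$ on either side of a critical value $\kappa=5/4$. These thresholds lie far below the spectral one. They are attained by a transportation problem followed by an eigenvector computation on a graph of near ties between extreme predictions. The order of the threshold for estimating the subjects' risks is unaffected by the unknown levels.

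## 1 Introduction

When many pre-trained models are available and outcomes are not, agreement among the models can be used to evaluate and combine them (Parisi et al., 2014). Duan (2025) studies this problem for continuous predictions with an unknown scale for each model and an unknown noise level for each subject. The resulting method, U-aggregation, removes the scales with the Dyson equalizer of Landa and Kluger (2025) and then extracts a rank-one signal. Its theory assumes Gaussian noise and $d\asymp n$, and requires the signal to exceed the spectral (BBP) threshold. The paper also reports an experiment with uniform noise, and its application has far more subjects than models.

This two-step design raises a question: **can one do as well as a statistician who is told the noise levels?** For spectral methods with $d\asymp n$, uniformly consistent estimates of the levels suffice. However, a subject's level must be learned from only $d$ numbers, however large the cohort. It is an incidental parameter in the sense of Neyman and Scott (1948), and its error may hide weaker signals that an optimal method could otherwise find.

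Existing work treats parts of this question. Zhang and Mondelli (2024) derive fundamental limits for Gaussian noise with known row and column covariances. Landa et al. (2026) extend data-driven equalization to general variance profiles. For identically distributed noise with finite Fisher information, an entrywise transformation lowers the spectral threshold by a constant factor (Perry et al., 2018), even if the noise law is unknown (Montanari, Ruan and Yan, 2018). Montanari and Wu (2024) show that in a very wide Gaussian matrix the short factor can be estimated when the long one cannot. Infinite Fisher information permits faster than root-$n$ estimation of a single location (Ibragimov and Has'minskii, 1981; Wang and Gao, 2026). We know of no earlier result on the recovery threshold for such noise with unknown row and column scales.

We find that threshold and attain it in polynomial time. For uniform noise, the orders of signal needed to evaluate the models are as follows.

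| Setting | Threshold for $\delta$ |
|---|---|
| Usual spectral threshold | $(nd)^{-1/4}$ |
| Best method, levels unknown | $n^{-1/3}d^{-2/3}$ |
| Best method, levels known | $(nd)^{-1/2}$, up to a logarithm |

The lower bound in the middle row holds even if every level is known to relative accuracy $d^{-1/2}$, which is better than Theorem 3.1 of Duan (2025) guarantees. Section 2 describes the method and Section 3 states the results. All proofs are in the Supplement.

## 2 Method

### 2.1 Notation and problem set-up

In Duan (2025), the prediction of model $i$ for subject $j$ has the form $Y_{ij}=c_i(u_iv_j+\sigma_if_j^{1/2}Z_{ij})$. We take the $Z_{ij}$ to be independent with a symmetric density $p$ on $[-1,1]$. We allow $c_i<0$, which describes a model reported with its sign reversed. The model can then be written as

$$Y_{ij}=e^{a_i+\xi_j}\,(\delta\,\theta_ix_j+Z_{ij}),\qquad \sum_i a_i=0. \tag{1}$$

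Here $e^{a_i}\propto|c_i|\sigma_i$ and $e^{\xi_j}\propto f_j^{1/2}$ are the noise levels, and $x_j\propto v_jf_j^{-1/2}$ is the standardized risk. The vector $\theta$, with $\theta_i\propto\operatorname{sign}(c_i)u_i/\sigma_i$, measures the performance of the models. For weak models it is proportional, to first order, to the vector $\bar{\mathbf u}$ that U-aggregation estimates.

We measure accuracy by the squared cosine $\cos^2(\hat\theta,\theta)$. The letters $C,c$ denote positive constants that do not depend on $n,d,\delta,a,\xi$. "With high probability" means with probability tending to one.

### 2.2 Variance stabilization using optimal transport

Under bounded noise the most informative predictions are the most extreme ones. We therefore rescale the models so that each is the most extreme equally often. This requires no estimate of $\xi$.

> **Algorithm 1 (Variance stabilization).** Input: $Y$ and $q\in(0,1]$.
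>
> 1. Keep each entry independently with probability $q$, and set the others to zero.
> 2. With $n_1=\lceil n/\log d\rceil$, let $\hat a$ minimize $\sum_{j\le n_1}\max_i(\log|Y_{ij}|-\hat a_i)$ subject to $\sum_i\hat a_i=0$. If no minimizer exists, put $\hat a=0$.
>
> Output: $\tilde Y_{ij}=e^{-\hat a_i}Y_{ij}$.

Step 1 only serves to accommodate strong signals; near the threshold we take $q=1$. Step 2 is dual to maximizing $\sum P_{ij}\log|Y_{ij}|$ over $P\ge0$ supported on the kept entries, with column sums $1$ and row sums $n_1/d$. By complementary slackness, an optimal $P$ assigns subject $j$ only to maximizers of $|\tilde Y_{ij}|$. Scaling a matrix by the dual variables of an assignment problem goes back to Olschowka and Neumaier (1996).

### 2.3 Signal recovery using near ties

To motivate the second step, suppose the noise is uniform and $\theta_ix_j=\pm1$. A standardized entry of modulus above $1-\delta$ must have the sign of its signal. Such entries can be recognized when the levels are known. When $\xi_j$ is unknown, the edge of the support can be located only to within about $1/d$, which may be much larger than $\delta$.

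One trace survives. If a subject has exactly two such entries, they are its two largest in modulus and they nearly tie. Near ties occur with probability of order $d\delta$, and a fraction of order $d\delta$ of them arise in this way. Each model therefore takes part in about $n\delta$ near ties, whose sign products have bias of order $d\delta$. This suggests the signal-to-noise ratio $n\delta\,(d\delta)^2$.

> **Algorithm 2 (Near-tie aggregation).** Input: $\tilde Y$ and a bandwidth $h$. Let $\phi(y)=(1-|y|)_+$ and start from the $d\times d$ matrix $G=0$.
>
> For each $j>n_1$ with at least two kept entries, let $i,k$ index the two largest values of $|\tilde Y_{\cdot j}|$. Add
> $$\operatorname{sign}(Y_{ij}Y_{kj})\;\phi\big(h^{-1}\log|\tilde Y_{ij}/\tilde Y_{kj}|\big)$$
> to $G_{ik}$ and to $G_{ki}$.
>
> Output: a unit eigenvector $\hat\theta$ for the largest eigenvalue of $G$.

## 3 Theoretical Properties

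### 3.1 Accuracy of the variance stabilization

We let $d\to\infty$ under the following assumptions, in which $p$, $B$ and $\tau>0$ are fixed. The levels $a$ and $\xi$ are arbitrary.

**(A1)** $p(z)=(1-z^2)^{\kappa-1}\ell(z)$ on $(-1,1)$, where $1\le\kappa<2$ and $\ell$ is even, positive and continuously differentiable on $[-1,1]$.

**(A2)** $|\theta_i|,|x_j|\le B$, and the averages of $|\theta_i|$ and of $|x_j|$ tend to one.

**(A3)** $d^{1+\tau}\le n\le d^{1/\tau}$ and $0<\delta\le d^{-\tau}$.

Uniform and truncated Gaussian noise have $\kappa=1$. Under (A1), $\mathbb P(|Z|>1-t)\sim bt^\kappa$ as $t\downarrow0$, where $b=2^\kappa\ell(1)/\kappa$. Uniform noise has $b=1$. Define

$$w=(bd)^{-1/\kappa},\qquad \gamma=\min(4\kappa-1,\,4),\qquad \Lambda=\frac nd\Big(\frac\delta w\Big)^{\gamma}.$$

Thus $w$ is the typical distance from the edge to the most extreme of $d$ noise variables. We always run Algorithm 1 with $q=(w/W)^\kappa$, where $W=\max(w,\delta d^{\tau/5})$.

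**Theorem 3.1.** *Assume (A1)–(A3) and $\liminf\Lambda>0$. With high probability, $\max_i|\hat a_i-a_i|\le C\delta/\log d$.*

Near the threshold, $\delta$ is polynomially smaller than $w$, which is itself polynomially smaller than $d^{-1/2}$.

### 3.2 The threshold for evaluating the models

The lower bounds use the following prior $\Pi$. We set $a=0$, take the $\theta_i$ and $x_j$ to be independent fair signs, and take the $\xi_j$ to be independent Laplace variables with scale $w\log d$. Estimators may know $\Pi$, $p$ and $\delta$.

**Theorem 3.2 (Sharp threshold).** *Assume (A1)–(A3) with $\kappa=1$, and suppose $\Lambda=b^3nd^2\delta^3\to\Lambda_\infty\in[0,\infty]$.*

*(a) If $\Lambda_\infty>3$ and the nonzero $|\theta_i|$ are equal, Algorithm 2 with $h=2\delta$ satisfies*
$$\cos^2(\hat\theta,\theta)\ge1-3/\Lambda_\infty-o_P(1).$$

*(b) If $\Lambda_\infty<3$, every estimator has $\mathbb E_\Pi\cos^2(\hat\theta,\theta)\to0$.*

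Part (a) allows non-informative models and any risk vector satisfying (A2). The prior in (b) is supported on this class, so $3$ is its exact minimax threshold. The next theorem allows models of unequal accuracy and softer edges.

**Theorem 3.3 (Order of the threshold).** *Assume (A1)–(A3) with $\kappa\ne5/4$.*

*(a) For every $\epsilon>0$ there are constants $A,\Lambda_1$ such that, if $\Lambda\ge\Lambda_1$, Algorithm 2 satisfies $\cos^2(\hat\theta,\theta)\ge1-\epsilon$ with high probability. Here $h=A\delta$ if $\kappa<5/4$, and $h=W$ if $\kappa>5/4$.*

*(b) There is $\Lambda_0>0$ such that, if $\Lambda\le\Lambda_0$, every estimator has $\mathbb E_\Pi\cos^2(\hat\theta,\theta)\to0$.*

The two bandwidths explain the critical value. For $\kappa<5/4$, the information comes from the rare subjects whose two extremes tie to within order $\delta$. For $\kappa>5/4$, it comes from typical subjects.

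Under $\Pi$, with high probability $\max_j|\xi_j|\le Cw\log^2d=o(d^{-1/2})$. Conditioning on this event does not change the lower bounds. They therefore hold even when all levels are known to relative accuracy $d^{-1/2}$.

### 3.3 Comparison with known noise levels

**Proposition 3.4.** *Assume (A1)–(A3), and let $a,\xi$ be known. If $nd\delta^{2\kappa}/\log d\to\infty$, then for every $\epsilon>0$ some estimator has $\cos^2(\hat\theta,\theta)\ge1-\epsilon$ with high probability. If $nd\delta^{2\kappa}$ is below a small enough constant, every estimator has $\mathbb E_\Pi\cos^2(\hat\theta,\theta)\to0$.*

Up to a logarithm, unknown levels therefore raise the threshold by the factor

$$(n/d)^{\frac1{2\kappa}-\frac1\gamma}.$$

The exponent is positive throughout $1\le\kappa<2$ and equals $1/6$ for uniform noise. For the other goal of aggregation, the consensus risk, the order of the threshold does not change.

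**Proposition 3.5.** *Assume (A1)–(A3). If $\delta/w\to\infty$, then for every $\epsilon>0$ there is a polynomial-time estimator, not given $\theta,a,\xi$, such that with high probability $\cos^2(\hat x,x)\ge1-\epsilon$ and $\max_j|\hat\xi_j-\xi_j|\le\epsilon$. If $\delta/w\to0$, every estimator has $\mathbb E_\Pi\cos^2(\hat x,x)\to0$, even if it is given $\theta,a,\xi$.*

The consensus on the original scale is $\hat v_j=e^{\hat\xi_j}\hat x_j$.

## 4 Discussion

With bounded noise and a large cohort, no variance stabilizer can match knowledge of the noise levels. The loss comes from the subjects' levels: the lower bounds reveal the model scales, and the upper bounds do not need them.

The results have limits. They are asymptotic, and we report no numerical study. The method relies on a hard edge, so it is not designed for outliers or coarsely rounded predictions. Its tuning uses $\delta$, $\kappa$ and $b$. The lower bounds use models of unknown orientation. We have not determined the sharp constant for $\kappa>1$, the exact order at $\kappa=5/4$, or the threshold when $d\asymp n$.

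## Supplement: Proofs

### S1 Estimates at the edge

Let $\mu=\delta\alpha$ with $|\alpha|\le B^2$, and put $S=\operatorname{sign}(\mu+Z)$ and $T=-\log|\mu+Z|$. The pair $(S,T)$ has density $\frac12\{g^+_\mu(t)+s\,g^-_\mu(t)\}$, where

$$g^\pm_\mu(t)=e^{-t}\{p(e^{-t}-\mu)\pm p(e^{-t}+\mu)\}.$$

Both functions vanish for $t<-C\delta$. Let $F_\mu$ be the distribution function of $T$. Then $F_\mu-F_0$ is a symmetric second difference, with step $\mu$, of the tail function of $Z$.

By (A1), $p(z)\asymp(1-|z|)^{\kappa-1}$ and $|p'(z)|\le C(1-|z|)^{\kappa-2}$. Use the first estimate for $|t|\le C\delta$ and the mean value theorem elsewhere. For $t\le1$ this gives

$$\begin{gathered}c\,t^{\kappa-1}1_{t>0}\le g^+_\mu(t)\le C(|t|+\delta)^{\kappa-1},\qquad |g^-_\mu(t)|\le C\delta(|t|+\delta)^{\kappa-2},\\ |F_\mu(t)-F_0(t)|\le C\delta^2(|t|+\delta)^{\kappa-2}.\end{gathered}\tag{2}$$

Put $D_\alpha(y)=(y+\alpha)_+^{\kappa-1}-(y-\alpha)_+^{\kappa-1}$, reading $y_+^0$ as $1_{y>0}$. Since $p(1-t)\sim\frac12b\kappa t^{\kappa-1}$,

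$$\delta^{1-\kappa}g^-_\mu(\delta y)\to\tfrac12b\kappa D_\alpha(y)\qquad(y\ne\pm\alpha).\tag{3}$$

For $\delta\ll t\ll1$, (A1) also gives

$$g^+_\mu(t)\sim b\kappa t^{\kappa-1},\qquad g^-_\mu(t)=\{b\kappa(\kappa-1)\alpha+o(1)\}\,\delta t^{\kappa-2}.\tag{4}$$

In S2 and S3 we put $\eta=\delta/W$ and give deleted entries $T=\infty$. The definitions and (A3) yield

$$qbW^\kappa=1/d,\qquad \eta\le d^{-\tau/5},\qquad (n/d)\eta^\gamma\ge\min(\Lambda,d^{\tau/5}).\tag{5}$$

Fix a subject and shifts $\varepsilon_l=o(\delta)$. Let $\mathcal S(t)$ be the probability that $T_l+\varepsilon_l>t$ for all $l$ outside a given set of at most two models. By (2), (4) and (5),

$$\mathcal S(Wy)\to e^{-y_+^\kappa},\qquad \mathcal S(Wy)\le Ce^{-cy}\quad(0\le y\le1/W).\tag{6}$$

Since $W\le d^{-c}$, the range $t>1$ contributes less than any power of $d$ to the integrals in S2 and S3, and we omit it. Likewise, with high probability every subject has at least two kept entries.

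### S2 Proof of Theorem 3.1

Call the models with the smallest and second smallest $T_{ij}$ the *winner* and *runner-up* of subject $j$. Put $N=n_1/d$, $\zeta=\eta/\log^3d$ and $\Delta=\delta/\log^2d$.

**Step 1: with high probability, every model wins between $(1-\zeta)N$ and $(1+\zeta)N$ of the first $n_1$ subjects.** Fix a subject and models $i\ne k$. Model $i$ wins with probability $q\,\mathbb EF_{\mu_i}(M)$, where $M=\min_{l\ne i}T_l$. By (2) and (6), the density of $M/W$ is at most $C(|y|+\eta)^{\kappa-1}e^{-c|y|}$. Replacing $\mu_i$ by $0$ therefore changes the winning probability by at most

$$\frac{C\eta^2}d\int(|y|+\eta)^{2\kappa-3}e^{-c|y|}\,dy\le\frac{C\eta^2\log(1/\eta)}d.$$

Model $i$ beats all models other than $k$ with probability at most $C/d$. Replacing $\mu_k$ by $0$ therefore changes its winning probability by at most $Cq\delta^\kappa/d\le C\eta/d^2$.

After both replacements, $i$ and $k$ are exchangeable. Hence all winning probabilities equal $(1+o(\zeta))/d$. By (5) and $\gamma\ge3$, we have $N\zeta^2\ge d^c$. Chernoff's bound proves the claim.

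**Step 2: expansion.** For disjoint sets $K,I$ of models, let $\mathcal N(K,I)$ count the subjects $j\le n_1$ with winner $k\in K$, runner-up $i\in I$ and $T_{ij}-T_{kj}<\Delta$. Restricting to $T_{kj}\in[W,2W]$ shows that each ordered pair has probability at least $c\Delta/(Wd^2)$.

Consider nonempty sets $I\subseteq I'$ with $|I'|\le\min(2|I|,d/2)$. Both counts below are sums of independent indicators with mean at least $c|I|N\zeta\log d$. There are at most $(d+1)^{2s}$ such pairs with $|I|=s$. By Chernoff's bound, with high probability all of them satisfy

$$\mathcal N(I'^c,I)>\zeta N|I|,\qquad \mathcal N(I,I'^c)>\zeta N|I|.\tag{7}$$

**Step 3: feasibility.** Let $I$ be a proper nonempty set of models. Apply Step 1 and (7) to the smaller of $I$ and $I^c$, taking the two nested sets equal. This shows that at least $N|I|$ subjects have their winner or runner-up in $I$. Hall's condition holds, so the transportation problem is feasible and $\hat a$ is an optimal dual solution.

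**Step 4: the error.** Put $\varepsilon=\hat a-a$ and $I_t=\{i:\varepsilon_i\le t\}$. An optimal plan sends subject $j$ only to minimizers of $T_{ij}+\varepsilon_i$. A subject whose winner lies in $I_t$ is sent entirely to $I_t$. So is a subject counted in $\mathcal N(I_{t+\Delta}^c,I_t)$, because its runner-up beats every model outside $I_t$.

The set $I_t$ receives mass $N|I_t|$, so Step 1 gives $\mathcal N(I_{t+\Delta}^c,I_t)\le\zeta N|I_t|$. By (7), whenever $I_t$ is nonempty,

$$|I_{t+\Delta}|>\min(2|I_t|,d/2).$$

Thus more than half of the $\varepsilon_i$ lie within $\Delta\lceil\log_2d\rceil$ of their minimum.

Similarly, put $K_t=\{i:\varepsilon_i\ge t\}$. This set receives nothing from subjects whose winner lies outside it, or from those counted in $\mathcal N(K_t,K_{t-\Delta}^c)$. Hence that count is at most $\zeta N|K_t|$. By (7), more than half of the $\varepsilon_i$ lie within $\Delta\lceil\log_2d\rceil$ of their maximum.

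The two majorities intersect, and $\sum_i\varepsilon_i=0$. Therefore $\max_i|\varepsilon_i|\le2\Delta\lceil\log_2d\rceil$. ∎

### S3 Proofs of Theorems 3.2(a) and 3.3(a)

Condition on the first $n_1$ subjects, on the event in Theorem 3.1. Then $G=\sum_{j>n_1}V^{(j)}$ is a sum of independent matrices. Each has at most one nonzero entry above the diagonal, and norm at most one. Define

$$\mathcal K_A(\alpha,\beta)=\iint D_\alpha(y)D_\beta(y')\,\phi\big((y-y')/A\big)\,dy\,dy'.$$

**Lemma S1.** *The following hold uniformly in $i\ne k$ and $j$, with $V=V^{(j)}_{ik}$.*

*(a) If $\kappa<5/4$ and $h=A\delta$ with $A$ fixed, then*
$$d^2\mathbb EV=\tfrac14\kappa^2\eta^{2\kappa}\{\mathcal K_A(\theta_ix_j,\theta_kx_j)+o(1)\},\qquad d^2\mathbb EV^2\sim\tfrac23A\kappa\,\Gamma(2-1/\kappa)\,\eta.$$

*(b) If $\kappa>5/4$ and $h=W$, there are $C_1,C_2>0$ with*
$$d^2\mathbb EV=\eta^2\{C_1\theta_i\theta_kx_j^2+o(1)\},\qquad d^2\mathbb EV^2\to C_2.$$

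*Proof.* Independence of the entries gives

$$\mathbb EV=q^2\iint g^-_{\mu_i}(t)g^-_{\mu_k}(t')\,\phi\Big(\frac{t+\varepsilon_i-t'-\varepsilon_k}h\Big)\,\mathcal S\big(\max(t+\varepsilon_i,t'+\varepsilon_k)\big)\,dt\,dt'.$$

The formula for $\mathbb EV^2$ has $g^+$ and $\phi^2$ in place of $g^-$ and $\phi$. To prove uniformity, it suffices to treat sequences along which $\theta_ix_j$ and $\theta_kx_j$ converge. We use dominated convergence with (2)–(6).

For the mean in (a), put $(t,t')=\delta(y,y')$. Then $\mathcal S\to1$ and (3) applies. The normalized integrand is bounded by $C\{(1+|y|)(1+|y'|)\}^{\kappa-2}1_{|y-y'|\le2A}$, which is integrable because $\kappa<3/2$.

For the second moment, put $t=Wy$ and $t'=t+hy'$. The exponential bound in (6) gives domination, and

$$d^2\mathbb EV^2\sim\frac hW\int\phi^2\cdot\int_0^\infty\kappa^2y^{2\kappa-2}e^{-y^\kappa}dy.$$

This is the stated expression.

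In (b), put $(t,t')=W(y,y')$. The normalized integrand for the mean is bounded by $C|yy'|^{\kappa-2}e^{-c(|y|+|y'|)}$, which is integrable because $\kappa>1$. By (4),

$$C_1=\kappa^2(\kappa-1)^2\iint_{y,y'>0}(yy')^{\kappa-2}\phi(y-y')\,e^{-\max(y,y')^\kappa}dy\,dy'>0.$$

The same substitution gives $C_2$. ∎

**The noise in $G$.** Define $\varsigma^2$ as $n/d$ times the leading term of $d^2\mathbb EV^2$. By (5), $\varsigma\ge d^c$.

The covariance matrix of the entries of $G$ above the diagonal equals a diagonal matrix of second moments minus $\sum_jm_jm_j^\top$, where $m_j$ lists the means for subject $j$. Lemma S1 gives $\sum_j\|m_j\|^2=O(n\eta^4/d^2)=o(\varsigma^2/d)$. All eigenvalues of this covariance matrix are therefore $(1+o(1))\varsigma^2/d$.

We use two published results.

* **Spectrum universality** (Brailovskaya and van Handel, 2024). Let $X$ be a deterministic symmetric $d\times d$ matrix plus a sum of independent centered symmetric matrices of norm at most $R$. Let $X'$ be Gaussian with the same mean and covariance. Put $s_1^2=\|\mathbb E(X-\mathbb EX)^2\|$ and $s_2^2=\sup\operatorname{Var}\langle y,Xy'\rangle$, the supremum being over unit vectors. With probability at least $1-de^{-t}$, the spectra of $X$ and $X'$ are within Hausdorff distance $C(s_2t^{1/2}+R^{1/3}s_1^{2/3}t^{2/3}+Rt)$.
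* **The spiked Wigner matrix** (see Benaych-Georges and Nadakuditi, 2011). If $X'$ is a GOE matrix with off-diagonal variance $1/d$, then $\|X'\|\to2$. For deterministic unit vectors $\vartheta$ and fixed $s>1$, $\lambda_{\max}(X'+s\vartheta\vartheta^\top)\to s+1/s$ in probability.

Here $R\le2$, $s_1\le C\varsigma$ and $s_2\le C\varsigma/\sqrt d$. The Hausdorff distance with $t=2\log d$ is thus $o(\varsigma)$. By the covariance estimate, the Gaussian counterpart of $\Xi=(G-\mathbb EG)/\varsigma$ can be coupled with a GOE matrix to within $o_P(1)$ in norm. With $\vartheta=\theta/\|\theta\|$, we obtain

$$\|\Xi\|\to2,\qquad \lambda_{\max}(\Xi+s\vartheta\vartheta^\top)\to s+1/s\quad(s>1)\tag{8}$$

in probability.

*Proof of Theorem 3.2(a).* Let $\omega$ be the fraction of nonzero $\theta_i$ and $\theta_*$ their common modulus, so that $\omega\theta_*\to1$. For $\kappa=1$ we have $D_\alpha(y)=\operatorname{sign}(\alpha)1_{|y|<|\alpha|}$ almost everywhere. Lemma S1 gives $\varsigma^2=\frac43(n/d)\eta$ and $\|\mathbb EG/\varsigma-s\vartheta\vartheta^\top\|=o(s)$, where

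$$s\varsigma=\frac{n\eta^2}{4d}\;\omega\operatorname*{avg}_{j>n_1}\int(1-|y|/2)_+\,(2\theta_*|x_j|-|y|)_+\,dy.$$

By Jensen's inequality and $\omega\le1$, the factor following $n\eta^2/(4d)$ is at least

$$\int(1-|y|/2)_+(2-|y|)_+\,dy-o(1)=\tfrac83-o(1).$$

Hence $s^2\ge(\frac13-o(1))(n/d)\eta^3$, and (5) gives $\liminf s^2\ge\Lambda_\infty/3>1$.

Pass to a subsequence along which $s$ has a limit. If the limit is infinite, (8) and the Davis–Kahan theorem give $\cos^2(\hat\theta,\theta)\to1$. Otherwise, for small $r>0$, use

$$r\cos^2(\hat\theta,\theta)\ge\lambda_{\max}(G/\varsigma)-\lambda_{\max}(G/\varsigma-r\vartheta\vartheta^\top).$$

Applying (8) and then letting $r\downarrow0$ gives $\cos^2(\hat\theta,\theta)\ge1-s^{-2}-o_P(1)$. This standard way of passing from eigenvalues to eigenvectors is also used by Bandeira et al. (2024). ∎

*Proof of Theorem 3.3(a).* Suppose first that $\kappa<5/4$. By scaling, $\mathcal K_A(\alpha,\beta)=A^{2\kappa}\mathcal K_1(\alpha/A,\beta/A)$. Moreover, $\mathcal K_1(\alpha,\beta)/(\alpha\beta)$ has a positive limit as $\alpha,\beta\to0$. For $\kappa=1$ the limit is $4$. For $\kappa>1$ it exists by dominated convergence, since $|D_\alpha(y)|\le C|\alpha||y|^{\kappa-2}$.

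For large fixed $A$, Lemma S1 therefore shows that $\mathbb EG$ is within any prescribed relative error, in operator norm, of a multiple of $\vartheta\vartheta^\top$. This multiple is at least $c(n/d)\eta^{2\kappa}$, while $\varsigma^2\le CA(n/d)\eta$.

If $\kappa>5/4$, the same holds with a multiple at least $c(n/d)\eta^2$ and with $\varsigma^2\le Cn/d$.

In both cases the squared ratio of the multiple to $\varsigma$ is at least a constant, depending on $A$, times $(n/d)\eta^\gamma$. Choose $\Lambda_1$ large and apply (5), (8) and the Davis–Kahan theorem. ∎

### S4 Proofs of Theorems 3.2(b) and 3.3(b)

No entries are deleted here, and $\eta=\delta/w$. Since $\Lambda$ is bounded, $\eta\to0$. Write $g=g^+_\delta$ and $m=g^-_\delta/g^+_\delta$.

One column of $Y$ is equivalent to the signs $S_i$ together with $U=(T_i-\xi)_{i\le d}$. Let $Q$ be the law under which the $S_i$ are fair signs, the $T_i$ have density $g$, and $\xi$ has its prior law, all independently. Averaging over $x_j=\pm1$ and $\xi$, the likelihood ratio of a column given $\theta$ is

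$$L_\theta=\sum_{|J|\text{ even}}K_J\prod_{i\in J}\theta_iS_i,\qquad K_J=\mathbb E_Q\Big[\prod_{i\in J}m(T_i)\,\Big|\,U\Big].\tag{9}$$

The terms are orthogonal under $Q$. We have $|m|\le1$, and $|m(t)|\le C\delta(1+1/t)$ for $t>0$. By (2),

$$\nu:=\mathbb E_Q\,m(T_1)^2\le C\delta^\kappa\le C\eta^\kappa/d.$$

Jensen's inequality gives $\mathbb E_QK_J^2\le\nu^{|J|}$. This is sufficient for $|J|\ge4$. The effect of the unknown level enters through $\lambda_2=\mathbb E_QK_{\{1,2\}}^2$.

**Lemma S2.** *If $\kappa=1$, then $d^2\lambda_2\le(\frac13+o(1))\eta^3$. If $1<\kappa<2$ and $\kappa\neq5/4$, then $d^2\lambda_2\le C\eta^\gamma$.*

*Proof.* All expectations are under $Q$.

**Step 1: the posterior of $\xi$ is spread out.** Let $\rho(\cdot\mid U)$ be the posterior density of $\xi$, and let $\rho$ be its value at the true $\xi$. Put $r_s(t)=g(t)/g(t+s)$. For any probability density $k$ on $(0,\infty)$, Cauchy–Schwarz gives $1\le\int k(s)^2/\rho(\xi+s\mid U)\,ds$. By Bayes' formula and the form of the Laplace prior,

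$$\rho\le\int k(s)^2\,e^{s/(w\log d)}\prod_{l=1}^dr_s(T_l)\,ds.\tag{10}$$

For $s\asymp w$,

$$\mathbb Er_s(T_1)-1=\int\frac{\{g(t)-g(t+s)\}^2}{g(t+s)}\,dt\le Cs^\kappa.\tag{11}$$

Indeed, on $t\le s$ we have $g(t)\le Cg(t+s)$ by (2), so this range contributes at most $CF_\delta(2s)\le Cs^\kappa$. On $t>s$ we have $|(\log g)'(t)|\le C(1+1/t)$, so the contribution is at most $Cs^2\int_s^\infty(1+1/t)^2g(t)\,dt\le Cs^\kappa$.

Take $k$ uniform on $[w,2w]$ and integrate (10) over $T_3,\dots,T_d$. Since $dw^\kappa=1/b$,

$$\mathbb E[\rho\mid T_1,T_2]\le\frac Cw\,\chi(T_1)\chi(T_2),\qquad \chi(t)=\begin{cases}w^{1-\kappa}g(t),&t\le w,\\1,&t>w.\end{cases}\tag{12}$$

The function $\chi$ is bounded.

**Step 2: a smoothing inequality.** Let $\Phi$ and $H\ge0$ be functions of $(T_1,T_2)$, with $H>0$ wherever $\Phi\ne0$. Put $\Psi(y)=\int H(t,t+y)\,dt$. The difference $T_2-T_1$ is a function of $U$. Applying Cauchy–Schwarz with weight $H$ to the integral over $\xi$ gives

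$$\mathbb E\big\{\mathbb E[\Phi\mid U]^2\big\}\le\mathbb E\big[\Psi(T_2-T_1)\,\Phi^2H^{-1}\rho\big].\tag{13}$$

**Step 3: splitting $m$.** If $\kappa>1$, let $I_0=(-\infty,w]$. If $\kappa=1$, let $I_0=(-\log(1+\delta),-\log(1-\delta))$; in that case $m=1$ on $I_0$ and $|m|\le C\delta$ to its right. Put $m_0=m1_{I_0}$, $m_1=m-m_0$ and $\bar g=|m_0|g$. In both cases (2) gives

$$\mathbb Em_1(T_1)^2\le C\eta^2/d,\qquad \|\bar g\|_1\le C\eta/d.$$

Write $K_{\{1,2\}}$ as the sum of the four terms $K^{\iota\iota'}=\mathbb E[m_\iota(T_1)m_{\iota'}(T_2)\mid U]$. Jensen's inequality gives $\mathbb E(K^{11})^2\le C\eta^4/d^2$. Taking $H=\bar g(T_1)$ in (13) and using (12),

$$\mathbb E(K^{10})^2=\mathbb E(K^{01})^2\le Cw^{-\kappa}\|\bar g\|_1^2\;\mathbb Em_1(T_1)^2\le C\eta^4/d^2.$$

**Step 4: the main term for $\kappa>1$.** Take $H=\bar g(T_1)\bar g(T_2)$, so that $\Psi$ is the autocorrelation of $\bar g$. By (12), (13) and Young's inequality,

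$$\mathbb E(K^{00})^2\le Cw^{1-2\kappa}\|\Psi\|_2^2\le Cw^{1-2\kappa}\|\bar g\|_{4/3}^4\le Cw^{1-2\kappa}\delta^4\Big(\int_0^w(t+\delta)^{4(\kappa-2)/3}dt\Big)^3.$$

The cube has order $\delta^{4\kappa-5}$ if $\kappa<5/4$ and $w^{4\kappa-5}$ if $\kappa>5/4$. Either way the bound is $C\eta^\gamma/d^2$.

**Step 5: the main term for $\kappa=1$.** Now $g=b/2+o(1)$ on $I_0$. To the right of $I_0$, $\log g$ is Lipschitz, and $g(t)=b+o(1)$ when $t=o(1)$.

For $s\asymp w$, the ranges to the left of, inside, and to the right of $I_0$ contribute $(b+o(1))s$, $O(\delta)$ and $O(s^2)$ to the integral in (11). Hence $(\mathbb Er_s(T_1))^{d-2}\sim e^{s/w}$, and $r_s\to\frac12$ on $I_0$. Both limits are uniform over $s\in[w/A,Aw]$ for fixed $A$.

Take $k(s)\propto e^{-s/w}$ on this interval in (10). Uniformly over $T_1,T_2\in I_0$,

$$\mathbb E[\rho\mid T_1,T_2]\le\frac{1+o(1)}{4w\,(e^{-1/A}-e^{-A})}.$$

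Apply (13) with $H=1_{I_0\times I_0}$ and let $A\to\infty$. Since $|I_0|\sim2\delta$,

$$\mathbb E(K^{00})^2\le\frac{1+o(1)}{4w}\cdot\frac{b^2}4\iint_{I_0^2}(|I_0|-|t-t'|)\,dt\,dt'=(1+o(1))\frac{b^2\delta^3}{3w}=(1+o(1))\frac{\eta^3}{3d^2}.$$

The other three terms have $L^2$ norm $O(\eta^2/d)=o(\eta^{3/2}/d)$. ∎

**Conclusion.** We finish with the second-moment method, as used for spiked models by Banks et al. (2018) and Perry et al. (2018). Let $\mathbb L_\theta$ be the product of (9) over the $n$ columns, and let $R=\theta^\top\theta'/d$. By orthogonality,

$$\mathbb E_Q\mathbb L_\theta\mathbb L_{\theta'}\le\{1+\tfrac12\lambda_2d^2R^2+C(d\nu)^4\}^n\le\exp\{\tfrac12(nd\lambda_2)\,dR^2+o(d)\},\tag{14}$$

because $n\eta^{4\kappa}=d\Lambda\eta^{4\kappa-\gamma}=o(d)$. By Lemma S2, $\limsup nd\lambda_2<1$ in Theorem 3.2(b), and also in Theorem 3.3(b) if $\Lambda_0$ is small.

For independent uniform $\theta,\theta'$, each value $r$ of $R$ has probability at most $e^{-dr^2/2}$. Thus for every $\epsilon>0$,

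$$M_\epsilon:=\mathbb E_{\theta,\theta'}\big[1_{|R|>\epsilon}\,\mathbb E_Q\mathbb L_\theta\mathbb L_{\theta'}\big]\to0.$$

Let $\mathbb L$ be the prior average of $\mathbb L_\theta$, so that $\mathbb P_\Pi(\mathbb L<t)\le t$. Two independent posterior draws satisfy $|R|>\epsilon$ with probability at most $t+M_\epsilon/t$, for any $t>0$. Their overlap therefore has $\mathbb ER^2\to0$. Finally, every estimator satisfies

$$\mathbb E_\Pi\cos^2(\hat\theta,\theta)\le\mathbb E_\Pi\big\|\mathbb E_\Pi[\theta\theta^\top/d\mid Y]\big\|_F\le(\mathbb ER^2)^{1/2}\to0.\qquad∎\tag{15}$$

### S5 Proofs of Propositions 3.4 and 3.5

For large fixed $A$, put $X_{ij}=S_{ij}1\{T_{ij}\le A\delta\}$ and $\beta=b\kappa A^{\kappa-1}\delta^\kappa$. Integrating (2) and (3) gives

$$\mathbb EX_{ij}=\beta\{\theta_ix_j+O(1/A)+o(1)\},\qquad \mathbb EX_{ij}^2\le C(A\delta)^\kappa.\tag{16}$$

*Proof of Proposition 3.4.* With known levels, the $X_{ij}$ are observed. Keep entries with probability $q$. For every subject with exactly two kept nonzero entries $X_{ij},X_{kj}$, add their product to $G_{ik}$ and $G_{ki}$. Put $D=(n/d)(\delta/W)^{2\kappa}$, so that $D/\log d\to\infty$.

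By (6) and (16), $\mathbb EG$ is within relative error $O(1/A)+o(1)$ of a multiple of $\vartheta\vartheta^\top$, and the multiple is at least $cD$. The matrix variance is $O(D)$ for fixed $A$. The matrix Bernstein inequality (Tropp, 2012) gives

$$\|G-\mathbb EG\|=O_P(\sqrt{D\log d}+\log d)=o_P(D).$$

The leading eigenvector proves the first claim.

For the second, repeat S4 with $\xi$ observed, so that $\lambda_2=\nu^2$. If $nd\delta^{2\kappa}$ is small, then $nd\nu^2\le1/2$ and $n(d\nu)^4=O(d^2/n)=o(d)$. Now (14) and (15) apply. ∎

*Proof of Proposition 3.5.* Split the subjects at random into halves. With high probability each half satisfies (A2) and, with a smaller $\tau$, (A3). Also $\Lambda\to\infty$. Compute $\hat a$ and $\hat\theta$ on each half by Theorems 3.1 and 3.3(a), orienting the two vectors $\hat\theta$ to have nonnegative inner product. This also covers $\kappa=5/4$, because the upper bound with $h=W$ used only $\kappa>1$.

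For subject $j$, use the estimates from the other half and all $d$ entries. Define

$$\hat\xi_j=\max_i\log|\tilde Y_{ij}|,\qquad \hat x_j=\frac1{\beta\sqrt d}\sum_i\hat\theta_iS_{ij}\,1\{\log|\tilde Y_{ij}|\ge\hat\xi_j-A\delta\},$$

and truncate $\hat x_j$ to $[-B^2,B^2]$. Condition on the other half.

By (2), $\max_j|\hat\xi_j-\xi_j|=o_P(1)$. For each $j$, we also have $|\hat\xi_j-\xi_j|\le C\delta$ except with probability $e^{-cd\delta^\kappa}\to0$. On this event, which depends only on the $T_{ij}$, the indicator differs from $1\{T_{ij}\le A\delta\}$ only if $|T_{ij}-A\delta|\le C\delta$. Each entry lies in that window with probability at most $C\beta$.

Given the $T_{ij}$, the signs are independent, and those in the window have mean $O(1/A)$ by (2). Replacing the summands by $\hat\theta_iX_{ij}$ therefore changes the untruncated estimate, in $L^1$ on this event, by at most $C/A+C(\beta d)^{-1/2}$. Since $d\delta^\kappa\to\infty$, (16) gives

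$$\mathbb E\big|\hat x_j-x_j\hat\theta^\top\theta/\sqrt d\big|\le C/A+o(1).$$

Both terms inside the absolute value are bounded, so the same bound holds for the squared difference. By Theorem 3.3(a), the factors $\hat\theta^\top\theta/\sqrt d$ for the two halves can be made arbitrarily close to the same one of $\pm\|\theta\|/\sqrt d$, and $\|\theta\|/\sqrt d\ge1-o(1)$. The law of large numbers within each half proves the first claim for large $A$.

For the second claim, fix $\theta,a,\xi$. Each of the two laws of a column, for $x_j=\pm1$, has chi-squared divergence $(1+\nu)^d-1$ from $Q$ given $\xi$. This tends to zero because $d\nu\le C(\delta/w)^\kappa$. Thus the $x_j$ are independent under the posterior, and their posterior means tend to zero in $L^2$. The overlap of two posterior draws tends to zero, and (15) applies to $x$. ∎
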